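\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{When Do Timescales Separate in a Two-Layered Network\\ with Small Thread-Pools?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Markovian network of thread-pools whose busy threads share one CPU. For a fixed network with large pools and a single bottleneck, the heavy-traffic state is a piecewise linear function of the CPU workload. We ask what happens when the pools may be small and numerous. We prove process and steady-state limit theorems in which the number of pools, their sizes and the routing may all change with the load. We assume comparable service rates, bounded mean remaining work, routes of subexponential mean length, and a condition that keeps a second pool from building a large backlog. The pools other than the bottleneck then behave in aggregate like a Jackson network with a random arrival rate, and the lifting map becomes nonlinear. When the bottleneck is strictly tighter than the other pools, the state collapses onto the workload if and only if the load at and behind the bottleneck is much larger than the spare CPU capacity. Otherwise the limit is a two-dimensional process, which we identify. Under a further condition we obtain the limiting mean response time.
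\end{abstract}

\section{Introduction}

An application server divides the handling of a request into stages and gives each stage a pool of threads. A request waits until a thread of the right pool is free, and then competes for the processor with all other busy threads. Some servers have a few large pools. Others have many stages with a handful of threads each, or contain a stage that only one thread may execute at a time.

Vlasiou, Zhang, Zwart and van der Mei \cite{VZZM} model such a server as a network of multi-server nodes whose busy servers share one CPU equally. Let node $i$ have $K_i$ threads and put load $\rho_i$ on the CPU, let $\rho=\sum_i\rho_i$, and let node 1 be the bottleneck, that is, the unique minimizer of $K_i/\rho_i$. They fix the network and let the pool sizes grow like $1/(1-\rho)$. Their conclusion is a separation of timescales: the queues adjust much faster than the CPU workload moves, and so become a piecewise linear function of it. This state-space collapse leads to an approximation of the mean response time in which the pool sizes enter only through $(1-\rho)K_1/\rho_1$.

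This quantity is also of order one when $K_1$ is fixed and $\rho_1$ is of order $1-\rho$, as it is in a network of many small pools. The number of busy threads is then just as large, and the approximation still returns a nontrivial answer. Is that answer right, and do the timescales still separate?

The heavy-traffic results that we know for this model keep the network fixed. The single node is the limited processor sharing queue. For it, Zhang, Dai and Zwart \cite{ZDZ} prove a diffusion limit, and Zhang and Zwart \cite{ZZ} justify the approximation of Avi-Itzhak and Halfin \cite{AH}. The network limit theorem is stated without proof in \cite{VZZM}. Aveklouris et al.\ \cite{AVZZ} prove a version for two head-of-the-line nodes with general distributions. Growing networks have been studied for other models. Malyshev and Yakovlev \cite{MY} and Fayolle and Lasgouttes \cite{FL} show that jobs in large closed networks condense at the slowest nodes above a critical density. They start from a product-form stationary law, which the layered network lacks. The idea that nodes of a large network act as independent queues with Poisson input is the Poisson hypothesis; see Rybko and Shlosman \cite{RS} for symmetric networks.

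We answer the question for all sequences of networks that satisfy assumptions (A1)--(A3) below. Service is exponential with comparable rates, the mean remaining work of a job is bounded, routes are not exponentially long, and no second node can build a large backlog. No symmetry or special topology is needed. There are two findings.

First, suppose that $N$ threads are busy. Averages over the nodes $i\ge2$ are then those of independent $M/M/K_i$ queues with offered loads $\rho_iN$. The jobs waiting in these queues can hold a positive fraction of the workload, which makes the lifting map nonlinear. In a long tandem network, the approximation of \cite{VZZM} can for this reason be off by an arbitrarily large factor.

Second, the bottleneck has a timescale of its own. It can hold back only the work that jobs need from their first visit to it onwards. We call the corresponding load $c$ the \emph{gated load}. The backlog at the bottleneck moves on the timescale $1/(c(1-\rho))$, and the workload on the timescale $1/(1-\rho)^2$. For a bottleneck that stays strictly tighter than the other nodes, we prove that
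\[
 \text{the state collapses onto the workload if and only if }\ \frac{c}{1-\rho}\to\infty .
\]
If this ratio has a finite limit, the backlog solves a differential equation driven by the Brownian workload. The theorem stated in \cite{VZZM} is the special case of a fixed network.

The state space changes along the sequence, so we cannot use a fixed fluid model. We compare the system with stationary Jackson networks instead. The coupling, and the idea that coupled copies become ordered, come from the theory of attractive particle systems \cite{Liggett,Andjel,Rezakhanlou}. There, discrepancies of opposite sign must meet in space in order to cancel. Here they also cancel through the CPU, wherever they are, and this makes our estimates independent of the topology.

Section~\ref{sec:model} gives the model and the assumptions. Section~\ref{sec:fast} treats the fast timescale. The process limit is proved in Section~\ref{sec:limit}. Section~\ref{sec:steady} contains the steady-state limit, the criterion for collapse and the response time formula, and Section~\ref{sec:conclusion} concludes.

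\section{Model description}\label{sec:model}

Vectors are columns, $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. There are $J$ nodes. External jobs arrive at node $i$ in a Poisson stream of rate $\lambda_i$. A visit to node $i$ requires an exponential amount of work with mean $\beta_i=1/\mu_i$. Routing follows a substochastic matrix $P$ with $I-P$ invertible. We take $p_{ii}=0$, since immediate feedback can be absorbed into $\mu_i$. Let $\gamma=\lambda+P^T\gamma$, and assume $\rho_i=\beta_i\gamma_i>0$ and $\rho=\sum_i\rho_i<1$.

Node $i$ has $K_i\ge1$ threads and holds $X_i(t)$ jobs at time $t$. In state $x$, the numbers of busy threads are
\[
 Z_i(x)=x_i\wedge K_i,\qquad N(x)=\sum_iZ_i(x),
\]
and node $i$ completes jobs at rate $\mu_iZ_i(x)/N(x)$, with $0/0=0$. We drop the argument when it is $X$. Node 1 minimizes $K_i/\rho_i$.

The CPU sees a work-conserving $M/G/1$ queue. Let $S$ be the total requirement of a job, and choose the time unit so that $\E S=1$. The total arrival rate is then $\rho$. Let $S_i$ be the remaining requirement of a job at node $i$, and let $\tau_i=\E S_i$. We call $\tau^TX$ the workload. If $\iota(t)$ is the node of a job after $t$ units of service, then for every vector $u$
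\begin{equation}\label{eq:occupation}
 \sum_i\rho_iu_i=\rho\,\E\int_0^Su_{\iota(t)}\,dt .
\end{equation}
In particular, $\sum_i\rho_i\tau_i=\rho\,\E S^2/2$.

\begin{defn}[Gated load]
Let $S'$ be the work that a job requires from its first arrival at node 1 onwards, with $S'=0$ if it never arrives there. The gated load is $c=\rho\,\E S'$.
\end{defn}

Let $h_i$ be the probability that a job at node $i$ reaches node 1, with $h_1=1$. Then $c=\tau_1\lambda^Th$, so $\rho_1\le c\le\rho\wedge\tau_1$. The vector $\tau^0=\tau-\tau_1h\ge0$ gives the mean work until a job reaches node 1 or leaves. Write $(\cR u)_i=\mu_i((Pu)_i-u_i)$. First-step analysis and the identity $\lambda^Tu=-\sum_i\rho_i(\cR u)_i$ give
\begin{equation}\label{eq:weights}
 \lambda^T\tau=\rho,\qquad(\cR\tau)_i=-1,\qquad
 \lambda^T\tau^0=\rho-c,\qquad(\cR\tau^0)_i=-1+\frac{c}{\rho_1}1_{\{i=1\}} .
\end{equation}

For $0\le\omega<K$, let $\pi_{K,\omega}(y)\propto\omega^y/\prod_{k=1}^y(k\wedge K)$ be the stationary law of the $M/M/K$ queue with offered load $\omega$. Its mean is denoted by $L_K(\omega)$.

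We consider a sequence of networks with $\rho=1-1/n$. All parameters, including $J$, may depend on $n$. Put $\mu=\max_i\mu_i\ge1$ and
\begin{gather*}
 \kappa_n=\frac{K_1}{n\rho_1},\qquad
 \bar\kappa_n=\min_{i\ge2}\frac{K_i}{n\rho_i},\qquad
 s_n=nc,\qquad m_n=\frac{\E S^2}2,\\
 w_n(\nu)=\tau_1\rho_1\nu+\frac1n\sum_{i\ge2}\tau_iL_{K_i}(n\nu\rho_i),\qquad
 \ell_n(\nu)=\rho_1\nu+\frac1n\sum_{i\ge2}L_{K_i}(n\nu\rho_i).
\end{gather*}
The following assumptions are in force in the whole paper.
\begin{itemize}
\item[(A1)] For some constant $C_0$ we have $\tau_i\le C_0$ and $\mu_i\le C_0\mu_j$ for all $i,j,n$. Moreover, $\log\mu=o(n)$.
\item[(A2)] $\kappa_n\to\kappa\in(0,\infty)$. Also $\bar\kappa_n\to\bar\kappa\in[\kappa,\infty]$, $s_n\to s\le\infty$, $m_n\to m$, and $w_n\to w$, $\ell_n\to\ell$ on $[0,\bar\kappa)$.
\item[(A3)] Either $w(\bar\kappa-)=\infty$, or $s=\infty$ and $\kappa<\bar\kappa$.
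\end{itemize}
Up to the factor $C_0$, $\mu$ is the mean number of visits per job, which may thus grow at any subexponential rate. Only the first condition of (A2) is restrictive, because the other limits exist along subsequences (see Lemma~\ref{lem:erlang}). Assumption (A3) will keep $N/n$ below $\bar\kappa$, the value at which a second node saturates. Note that $m\ge1/2$ and
\begin{equation}\label{eq:skappa}
 s\kappa=\lim cK_1/\rho_1\ge1 .
\end{equation}

\noindent{\bf Example:} Take $J$ single-thread stages in tandem, with $J/n\to\alpha\in(0,\infty)$. One stage, labelled node 1, needs $g\ge1$ times as much work as each of the others, and $J'$ stages follow it. Suppose that $J'$ is constant or tends to infinity. Then (A1)--(A3) hold with
\begin{equation}\label{eq:tandem}
 \kappa=\frac\alpha g,\quad\bar\kappa=\alpha,\quad m=\frac12,\quad
 \ell(\nu)=2w(\nu)=\frac{\nu}{1-\nu/\alpha},\quad s=\lim\frac{g+J'}{\alpha}.
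\end{equation}

We close this section with two elementary lemmas. The letter $C$ denotes constants that do not depend on $n$.

\begin{lem}\label{lem:job}
For all integers $k\ge1$ and all $\eta>0$,
\[
 \E S_i^k\le k!\,C_0^{k-1}\tau_i,\qquad
 \sum_{i:\tau_i\le\eta}\rho_i\le\eta,\qquad
 \tau_1\sum_i\rho_ih_i\le C\sqrt c .
\]
\end{lem}
\begin{proof}
The first bound follows by induction from $\E S_i^k=k\,\E\int_0^{S_i}(S_i-t)^{k-1}dt\le k\tau_i\max_j\E S_j^{k-1}$. For the second, a job needs at most $\eta$ units of work on average after it first enters $\{i:\tau_i\le\eta\}$. For the third, $\tau_1h_{\iota(t)}$ is at most the conditional mean of $S'$ given the history of the job up to $t$. By \eqref{eq:occupation} and $S'\le S$, the left side is at most $\rho\,\E[SS']\le\rho(\E S'\,\E S^3)^{1/2}$.
\end{proof}

\begin{lem}\label{lem:erlang}
Let $r<1$, let $Y$ have law $\pi_{K,\omega}$ with $\omega\le rK$, and let $f$ be 1-Lipschitz. There are $C$ and $\theta_0>0$, depending only on $r$, such that:
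\begin{itemize}
\item[(a)] $\E[Y\wedge K]=\omega$, and $\E(Y-K-k)^+\le Cr^k\omega^2/K^2$ for integers $k\ge0$;
\item[(b)] $\Var Y\le C\omega$, and $\omega\mapsto\pi_{K,\omega}(f)$ is $C$-Lipschitz on $[0,rK]$;
\item[(c)] $\E e^{\theta(f(Y)-\E f(Y))}\le e^{C\theta^2\omega}$ for $|\theta|\le\theta_0$.
\end{itemize}
\end{lem}
\begin{proof}
Detailed balance gives $\E[(Y\wedge K)\phi(Y)]=\omega\,\E\phi(Y+1)$. Hence $Y\wedge K$ has mean $\omega$ and variance at most $\omega$, and $\pr(Y\ge K)\le\omega/K$. Above $K$ the law is geometric with ratio $\omega/K$. This gives (a) and the variance bound. The laws form an exponential family, so they increase stochastically in $\omega$ and $L_K'(\omega)=\Var Y/\omega\le C$. This gives the rest of (b). If $Y'$ is an independent copy of $Y$, Jensen's inequality and symmetry bound the left side of (c) by
\[
 \E\cosh\big(\theta(Y-Y')\big)=\E e^{\theta Y}\,\E e^{-\theta Y}.
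\]
The second derivative of $\log\E e^{\theta Y}$ is the variance of $\pi_{K,\omega e^\theta}$, which is at most $C\omega$ for small $|\theta|$. This gives (c).
\end{proof}

It follows that $w_n$ and $\ell_n$ are locally Lipschitz on $[0,\bar\kappa)$, uniformly in $n$, and converge locally uniformly. Since $L_K(\omega)-\omega$ is nondecreasing, so is $w(\nu)-m\nu$. Thus $w$ has a Lipschitz inverse, and $w(\nu)\ge m\nu$.

\section{Fast dynamics and invariant measures}\label{sec:fast}

In this section $X(0)=0$, and we use the clock $\int_0^tdu/(N(u)\vee1)$, which we call thread time. This time change is classical for processor sharing, and is applied to the fluid model in \cite{AVZZ}. In thread time, node $i$ completes jobs at rate $\mu_iZ_i$ and receives external jobs at rate $\lambda_i(N\vee1)$. So $X$ is a Jackson network whose arrival rate is proportional to its own number of busy threads. Freezing that number yields a family of product measures, which take the place of the invariant points of \cite{VZZM}.

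Passing to subsequences, we assume that $c$ converges. We speak of \emph{Case I} if $c\to0$, and of \emph{Case II} if the limit is positive.

Fix $\bar\nu\in(0,\bar\kappa)$, with $\bar\nu>\kappa$ if $\kappa<\bar\kappa$. A \emph{level} is a number $\nu\in[0,\bar\nu]$ other than $\kappa$. For a level $\nu$, let $Y^\nu$ be the stationary Jackson network with arrival rates $n\nu\lambda_i$, service rates $\mu_iZ_i$ and routing $P$. If $\nu>\kappa$ we set $Y^\nu_1\equiv\infty$, so that node 1 acts as a sink and as a Poisson source of rate $\mu_1K_1=n\kappa_n\gamma_1$. By Jackson's theorem, for large $n$ the finite coordinates of $Y^\nu(t)$ are independent with laws $\pi_{K_i,\omega_i^\nu}$, where
\begin{equation}\label{eq:loads}
 \omega_i^\nu=n\nu\rho_i-n(\nu-\kappa_n)^+\rho_i',\qquad\text{so that}\qquad
 \E N(Y^\nu)=n\nu\rho-nc(\nu-\kappa_n)^+ .
\end{equation}
Here $\rho_i'$ is the part of $\rho_i$ due to jobs that have reached node 1, so $\rho_1'=\rho_1$ and $\sum_i\rho_i'=c$. The ratios $\omega_i^\nu/K_i$ of the finite coordinates are bounded by some $r<1$, which for $i\ge2$ depends only on $\bar\nu$. We write $\bar Y=Y^{\bar\nu}$.

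We couple $X$ with finitely many $Y^\nu$ at a time. Arrivals at node $i$ come from a Poisson process of points $(t,v)$ with intensity $\lambda_i\,dt\,dv$. A point is accepted by $X$ if $v\le N\vee1$, and by $Y^\nu$ if $v\le n\nu$. Each thread $(i,k)$, $k\le K_i$, has a Poisson clock of rate $\mu_i$ with routing marks. When it rings, every copy with at least $k$ jobs at node $i$ moves one job as the mark prescribes. This coupling preserves the coordinatewise order of two copies as long as their arrival rates are ordered the same way. We start the $Y^\nu$ ordered in $\nu$, which is possible since $\omega_i^\nu$ is nondecreasing. They then stay ordered, and $X\le\bar Y$ up to and including the time
\[
 \varsigma=\inf\{t:N(t)>n\bar\nu\}.
\]
Let $\cL$ be the generator of the coupled chain.

\begin{defn}[Negligible processes]
A property holds \emph{throughout} if, for some $\delta>0$ and all large $n$, it holds at all times $t\le\varsigma\wedge n^3$ with probability at least $1-e^{-\delta n}$. A process is \emph{negligible} if, for every $\eps>0$, its absolute value is at most $\eps n$ throughout.
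\end{defn}

\begin{lem}\label{lem:lln}
Let $f(y)=\sum_if_i(y_i)$ with 1-Lipschitz $f_i$, where $f_1$ depends only on $y_1\wedge K_1$ if $\nu>\kappa$. Then $f(Y^\nu)-\E f(Y^\nu)$ is negligible, with a probability bound that is uniform in $f$.
\end{lem}
\begin{proof}
The offered loads sum to at most $n\bar\nu$. By Lemma~\ref{lem:erlang}(c), the set $\Gamma=\{|f-\E f|>\eps n\}$ has stationary probability at most $2e^{-\delta n}$, with $\delta$ independent of $f$. Let $q$ be the jump rate of $Y^\nu$, so that $\E q^2\le C\mu^2n^2$. A stationary chain enters $\Gamma$ at the same mean rate as it leaves it. It therefore visits $\Gamma$ by time $n^3$ with probability at most $\pr(\Gamma)+n^3\E[q1_\Gamma]\le C\mu n^4e^{-\delta n/2}$. Now use $\log\mu=o(n)$.
\end{proof}

Below, $\cG$ denotes a set of states of the coupled chain in which $N\le n\bar\nu$, all copies lie below $\bar Y$, and $N(\bar Y)\le2n\bar\nu$. We add to its definition, as needed, finitely many properties already known to hold throughout. Thus the chain does not leave $\cG$ before $\varsigma\wedge n^3$, except with exponentially small probability. On $\cG$ its jump rate is at most $C\mu n$. The next lemma is a standard drift bound; cf.\ \cite{Hajek}.

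\begin{lem}\label{lem:barrier}
Fix $\eps,\theta>0$. Let $F$ be a function of the coupled chain whose jumps are bounded by a constant, with $F\le\eps n$ at time zero if the initial state is in $\cG$. If $\cL e^{\theta F}\le0$ on $\cG\cap\{F\ge\eps n\}$, then $F\le2\eps n$ throughout.
\end{lem}
\begin{proof}
On $\cG$ we have $\cL e^{\theta F}\le C\mu ne^{\theta\eps n}$. Stop at time $n^3$, on leaving $\cG$, or when $F>2\eps n$. By Dynkin's formula, the probability of starting in $\cG$ and stopping with $F>2\eps n$ is at most $C\mu n^4e^{-\theta\eps n}$.
\end{proof}

\subsection{Discrepancies are visible to the CPU}

For two states $x,y$ define
\[
 a(x,y)=\sum_i(Z_i(x)-Z_i(y))^+,\qquad
 d(x,y)=(Z_1(x)-Z_1(y))^++\sum_{i\ge2}(x_i-y_i)^+ .
\]
Thus $d$ counts the excess jobs of $x$ over $y$, except for those waiting at node 1, and $a$ counts the excess jobs that hold a thread. Clearly $N(x)-N(y)\le a(x,y)\le d(x,y)$. Only $a$ affects the CPU, so we need an inequality in the other direction.

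\begin{lem}\label{lem:visible}
Let $\nu$ be a level, and let $(x,y)$ be $(X,Y^\nu)$ or $(Y^\nu,X)$. For every $\eps>0$ there is a constant $R$ such that $d(x,y)\le R\,a(x,y)+\eps n$ throughout.
\end{lem}
\begin{proof}
Fix an integer $k$ and let $\cS=\{i\ge2:K_i\le k,\ n\rho_i\ge1/k\}$, so that $|\cS|\le kn$. For $0\le l\le k$ put
\[
 D_l=\sum_{i\in\cS}\big(x_i\wedge(K_i+l)-y_i\wedge(K_i+l)\big)^+\le2k^2n .
\]
Then $D_0\le a(x,y)$, and
\[
 d(x,y)\le a(x,y)+D_k+\sum_{i\ge2,\,i\notin\cS}(\bar Y_i-K_i)^++\sum_{i\in\cS}(\bar Y_i-K_i-k)^+ .
\]
By Lemma~\ref{lem:erlang}(a), the last two sums have total mean at most $Cn(1/k+r^k)$. By Lemma~\ref{lem:lln} we can fix $k$ so that their total is at most $\eps n/2$ throughout. It now suffices to find, for every $l<k$ and $\eps'>0$, a constant $R$ such that
\begin{equation}\label{eq:step}
 F:=D_{l+1}-RD_l\le2\eps'n\quad\text{throughout}.
\end{equation}
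Indeed, we can apply \eqref{eq:step} for $l=k-1,\dots,0$ in turn, choosing each $\eps'$ small relative to the constants $R$ already found.

Let $\cT\subset\cS$ be the set of nodes whose term in $D_l$ is positive, so $|\cT|\le D_l$. Exactly $D_{l+1}-D_l$ nodes of $\cS$ satisfy $y_i\le K_i+l<x_i$, and at least $D_{l+1}-2D_l$ of them lie outside $\cT$. At such a node $y_i=K_i+l$, and a ring of clock $(i,1)$ raises its term from 0 to 1. Only the terms in $\cT$ can decrease, each by at most one per arrival to or departure from its node. Hence, on $\cG$,
\[
 \cL D_l\ge\frac{\mu}{C_0}(D_{l+1}-2D_l)-\Lambda(\cT),\qquad
 \Lambda(\cT)=\mu k|\cT|+\sum_{i\in\cT}\Big(n\bar\nu\lambda_i+\sum_j\mu_jp_{ji}Z_j(\bar Y)\Big).
\]

For a deterministic set $\cT\subset\cS$, the traffic equations of $\bar Y$ give $\E\Lambda(\cT)\le2\mu k|\cT|$, and Lemma~\ref{lem:lln} applies to $\Lambda(\cT)/\mu$. At most $(ek/\eta)^{\eta n}$ subsets of $\cS$ have size at most $\eta n$. For small enough $\eta>0$, a union bound therefore shows that
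\[
 \Lambda(\cT)\le\frac{\eps'\mu n}{2C_0}\quad\text{for all }\cT\subset\cS\text{ with }|\cT|\le\eta n
\]
holds throughout. We add this property to $\cG$.

Let $R\ge\max\{2,2k^2/\eta\}$. If $F\ge\eps'n$, then $D_l\le\eta n$ and $D_{l+1}-2D_l\ge\eps'n$, so $\cL D_l\ge\eps'\mu n/(2C_0)$. Also $\cL D_{l+1}\le C\mu n$. For large $R$ we thus have $\cL F\le-\mu n$ on $\cG\cap\{F\ge\eps'n\}$. On this set, for small fixed $\theta$,
\[
 e^{-\theta F}\cL e^{\theta F}\le(-\theta+C\theta^2R^2)\mu n\le0 .
\]
At time zero one of $x,y$ vanishes, so $D_{l+1}\le2D_l$ and $F\le0$. Lemma~\ref{lem:barrier} gives \eqref{eq:step}.
\end{proof}

\subsection{Closeness to the invariant measures}

We show next that, at all times, $X$ is either almost below or almost above each comparison network.

\begin{prop}[Ordering]\label{prop:order}
For every level $\nu$, the process $d(X,Y^\nu)\wedge d(Y^\nu,X)$ is negligible. In Case II, moreover:
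\begin{itemize}
\item[(a)] if $\nu<\kappa$, then $\tau^T(X-Y^\nu)^+\wedge\tau^T(Y^\nu-X)^+$ is negligible;
\item[(b)] if $\nu>\kappa$, then $X\le Y^\nu$ and $N\le n\nu$ throughout.
\end{itemize}
\end{prop}
\begin{proof}
Write $Y=Y^\nu$. We begin with (b). We have $X\le Y$ up to and including the first time that $N>n\nu$, and at that time $N(Y)>n\nu$. By \eqref{eq:loads} and Lemma~\ref{lem:lln}, $N(Y)<n\nu$ throughout. This proves (b).

In all remaining cases $\nu<\kappa$ or $c\to0$. Let $a_i=(Z_i(X)-Z_i(Y))^+$ and $b_i=(Z_i(Y)-Z_i(X))^+$, with sums $a$ and $b$. By \eqref{eq:loads} and Lemma~\ref{lem:lln},
\[
 N\vee1-n\nu=a-b+\xi,\qquad\text{where $\xi$ is negligible}.
\]

\emph{Drift.} For nonnegative vectors $u,v$ let $\Phi=u^T(X-Y)^++v^T(Y-X)^+$, with $0\cdot\infty=0$. Transitions common to $X$ and $Y$ do not change $\Phi$. A job moves from $i$ to $j$ in $X$ alone at rate $\mu_ia_ip_{ij}$. This lowers $(X_i-Y_i)^+$ by one, raises $(X_j-Y_j)^+$ by at most one, and raises no coordinate of $(Y-X)^+$. Exits, arrivals and transitions of $Y$ alone are treated in the same way. So $\cL\Phi$ is at most
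\[
 \cD\Phi:=\lambda^Tu\,(a-b+\xi)^++\sum_ia_i(\cR u)_i+\lambda^Tv\,(b-a-\xi)^++\sum_ib_i(\cR v)_i .
\]
Let $A=\tau^T(X-Y)^+$ and $B=\tau^T(Y-X)^+$, and define $A^0,B^0$ likewise with $\tau^0$. Since $(a-b)^+-a=-(a\wedge b)$ and $K_1/\rho_1=n\kappa_n$, the identities \eqref{eq:weights} give
\begin{align}
 \cD A,\ \cD B&\le-(a\wedge b)+|\xi|,\label{eq:drift1}\\
 \cD A^0,\ \cD B^0&\le-(a\wedge b)+|\xi|+cn\kappa_n,\label{eq:drift2}\\
 \cD B^0&\le-cb+|\xi|\qquad\text{if }X_1\ge K_1.\label{eq:drift3}
\end{align}
For \eqref{eq:drift3} we used $b_1=0$. The term $a\wedge b$ is the cancellation through the CPU.

To obtain exponential bounds, let $\tilde\Phi$ be $\Phi$ with each $u_i$ replaced by $\theta^{-1}\log(1+\theta u_i)$, and likewise for $v_i$. The move considered above multiplies $e^{\theta\tilde\Phi}$ by at most $(1+\theta u_j)/(1+\theta u_i)$. Hence $\theta^{-1}e^{-\theta\tilde\Phi}\cL e^{\theta\tilde\Phi}$ is at most the expression for $\cD\Phi$ with $(\cR u)_i$ divided by $1+\theta u_i$ and $(\cR v)_i$ divided by $1+\theta v_i$. We only use combinations of $\tau$ and $\tau^0$ with coefficients in $[0,1]$. For these, $\sum_ia_i|(\cR u)_i|+\sum_ib_i|(\cR v)_i|\le Cn$ on $\cG$. So for small $\theta$,
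\begin{equation}\label{eq:expdrift}
 \Phi/2\le\tilde\Phi\le\Phi,\qquad
 \cL e^{\theta\tilde\Phi}\le\theta(\cD\Phi+C\theta n)e^{\theta\tilde\Phi}\quad\text{on }\cG .
\end{equation}
Note also that $\cL(G_1\wedge G_2)\le\cL G_1$ at any state where $G_1\le G_2$.

\emph{Removing the weights.} For $i\ge2$ we have $\E\bar Y_i\le Cn\rho_i$. By Lemmas~\ref{lem:job} and~\ref{lem:lln}, for each $\eta>0$ the nodes $i\ge2$ with $\tau_i\le\eta$ hold at most $C\eta n$ jobs of $\bar Y$ throughout. Hence, for $(x,y)$ equal to $(X,Y)$ or $(Y,X)$,
\begin{equation}\label{eq:unweight}
 d(x,y)\le(Z_1(x)-Z_1(y))^++\frac1\eta\sum_{i\ge2}\tau_i(x_i-y_i)^++C\eta n\quad\text{throughout}.
\end{equation}

\emph{Case I.} Fix $\eps>0$ and let $F=\tilde A^0\wedge\tilde B^0$, which vanishes at time zero. If $F\ge\eps n$, then $d(X,Y)$ and $d(Y,X)$ are at least $\eps n/C_0$. By Lemma~\ref{lem:visible}, $a\wedge b\ge\delta n$ on $\cG$ for some $\delta=\delta(\eps)>0$. We add $|\xi|\le\delta n/4$ to $\cG$. As $c\to0$, \eqref{eq:drift2} and \eqref{eq:expdrift} show that Lemma~\ref{lem:barrier} applies for small $\theta$. So $A^0\wedge B^0$ is negligible. Next, $K_1\le cn\kappa_n=o(n)$, and Lemmas~\ref{lem:job} and~\ref{lem:lln} show that
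\begin{equation}\label{eq:upstream}
 K_1+\tau_1\sum_{i\ge2}h_i\bar Y_i\quad\text{is negligible in Case I}.
\end{equation}
Since $\tau=\tau^0+\tau_1h$, the claim follows from \eqref{eq:unweight}.

\emph{Case II with $\nu<\kappa$.} Fix $\eps>0$. Let $\Phi_1=A+\eta B^0$, $\Phi_2=B+\eta B^0$ and $F=\tilde\Phi_1\wedge\tilde\Phi_2$. Since $B^0\le\tau^TY\le Cn$ throughout, we have $\eta B^0\le\eps n/2$ on $\cG$ for small $\eta>0$. Then $F\le\eps n$ at time zero, and $F\ge\eps n$ implies $A,B\ge\eps n/2$. Consider such a state in $\cG$.

We have $B\le C_0(d(Y,X)+(Y_1-K_1)^+)$, and $(Y_1-K_1)^+$ is negligible. If $X_1<K_1$, then also $A\le C_0d(X,Y)$. By Lemma~\ref{lem:visible} there is thus a $\delta>0$, independent of $\eta$, such that $b\ge\delta n$, and $a\ge\delta n$ if $X_1<K_1$. By \eqref{eq:drift1}--\eqref{eq:drift3},
\[
 \cD\Phi_1,\ \cD\Phi_2\le
 \begin{cases}
  -\delta n+\eta n\kappa_n+2|\xi|,&X_1<K_1,\\
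  -\eta c\delta n+2|\xi|,&X_1\ge K_1 .
 \end{cases}
\]
Choose $\eta$ small, then the bound on $|\xi|/n$ in $\cG$, and then $\theta$. As $c$ has a positive limit, \eqref{eq:expdrift} shows that Lemma~\ref{lem:barrier} applies. This proves (a). The statement on $d$ follows from \eqref{eq:unweight} and $\tau_1\ge c$.
\end{proof}

The ordering lets us place $X$ between two nearby comparison networks. This gives the main result on the fast timescale.

\begin{prop}[Local equilibrium]\label{prop:local}
For any 1-Lipschitz functions $f_i$, which may depend on $n$, the processes
\begin{equation}\label{eq:local}
 \sum_{i\ge2}\big[f_i(X_i)-\pi_{K_i,\rho_iN}(f_i)\big]\qquad\text{and}\qquad Z_1-\rho_1N
\end{equation}
are negligible. In Case II with $\kappa<\bar\kappa$, so are $(N-n\kappa)^+$ and $\tau_1(X_1-K_1)^+\wedge(n\kappa-N)^+$.
\end{prop}
\begin{proof}
In Case II, $(N-n\kappa)^+$ is negligible. This follows from Proposition~\ref{prop:order}(b) if $\bar\nu>\kappa$, and from $N\le n\bar\nu+1$ otherwise.

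Take a finite grid of levels with mesh at most $\eta$ that contains $0$ and $\bar\nu$. At a given time, let $\nu_-$ be the largest grid point that is at most $N/n-\eta$, or $0$ if there is none. Let $\nu_+$ be the smallest grid point that is at least $N/n+\eta$, or $\bar\nu$ if there is none. Write $Y^\pm=Y^{\nu_\pm}$. In Case II we have $\nu_-<\kappa$ throughout.

We claim that $d(Y^-,X)$ and $d(X,Y^+)$ are negligible. The first vanishes if $\nu_-=0$. Otherwise $d(X,Y^-)\ge N-N(Y^-)\ge\eta n/2$ throughout, and Proposition~\ref{prop:order} applies. The second vanishes if $\nu_+=\bar\nu$, and in Case II also if $\nu_+>\kappa$. Otherwise the same argument applies.

Since $Y^-\le Y^+$, Lemmas~\ref{lem:erlang} and~\ref{lem:lln} give $d(Y^+,Y^-)\le C\eta n$ throughout. Here $C$ does not depend on the grid, because node 1 enters only through $\E Z_1(Y^\nu)=\omega_1^\nu$. By the triangle inequality for $d$,
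\[
 d(X,Y^-)+d(Y^-,X)\le C\eta n\quad\text{throughout}.
\]
By \eqref{eq:loads}, also $\sum_i|\omega_i^{\nu_-}-\rho_iN|\le C\eta n$ throughout. Lemmas~\ref{lem:erlang}(b) and~\ref{lem:lln} now bound the absolute values of both processes in \eqref{eq:local} by $C\eta n$, and $\eta$ is arbitrary.

For the last claim, let $0<\eps<\kappa$ and $Y=Y^{\kappa-\eps}$. The following implications hold throughout. If $\tau_1(X_1-K_1)^+\ge2\eps n$, then $\tau^T(X-Y)^+\ge\eps n$. If $N\le n(\kappa-2\eps)$, then $d(Y,X)\ge\eps n/2$, so \eqref{eq:unweight} and $\tau_1\ge c$ give $\tau^T(Y-X)^+\ge\eps'n$ for some fixed $\eps'>0$. Proposition~\ref{prop:order}(a) rules out that both happen at the same time.
\end{proof}

\section{State-space collapse and its failure in heavy traffic}\label{sec:limit}

We return to real time. Thread time never exceeds real time, so the estimates of Section~\ref{sec:fast} cover real times up to $n^3$. Define
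\[
 \hat W^n(t)=\frac{\tau^TX}{n},\quad
 \hat Q^n(t)=\frac{\tau_1(X_1-K_1)^+}{n},\quad
 \hat N^n(t)=\frac Nn,\quad
 \hat H^n(t)=\frac{Z_1+\sum_{i\ge2}X_i}{n},
\]
with the right sides evaluated at time $n^2t$. Thus $\hat Q^n$ is the workload waiting at node 1, and $\hat H^n$ counts all other jobs. Let $W^*$ be a reflected Brownian motion on $[0,\infty)$ with drift $-1$, variance $2m$ and $W^*(0)=0$. We first check that the usual workload limit holds although the network varies.

\begin{lem}\label{lem:workload}
If $X(0)=0$, then $\hat W^n\Rightarrow W^*$. Moreover,
\begin{equation}\label{eq:U}
 \frac{\tau_1h^TX(n^2t)}{n}=s_n\int_0^t\Big(1-\frac{Z_1}{\rho_1N}\Big)(n^2u)\,du+M^n(t),
\end{equation}
where $M^n$ is a martingale with $\E M^n(t)^2\le2c\tau_1t$.
\end{lem}
\begin{proof}
By \eqref{eq:weights}, $\tau^TX(t)=-t/n+\int_0^t1_{\{X(u)=0\}}du+M(t)$ for a martingale $M$ with jumps at most $C_0$. Let $\zeta$ be the sum of the squared jumps of $\tau^TX$ that one job causes during its stay. These jumps are the initial value and the jumps of the martingale $\E[S\mid\iota(u),u\le t]$, which has finite variation. Hence $\E\zeta=\E S^2$, and $\E\zeta^2\le C\,\E S^4\le C$ by the Burkholder--Davis--Gundy inequality and Lemma~\ref{lem:job}.

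The quadratic variation $[M](t)$ is the sum of $\zeta$ over all arrivals up to $t$, less the future contributions of the jobs present at $t$. The latter have mean $\sum_i\E X_i(t)\Var S_i\le2C_0\E\tau^TX(t)$. This is at most $Cn$, by comparison with the stationary $M/G/1$ workload. So $[M](n^2t)/n^2\to2mt$ in probability. Martingales with uniformly vanishing jumps and this quadratic variation converge to a Brownian motion of variance $2m$ \cite[Theorem 7.1.4]{EK}. Continuity of the reflection map gives $\hat W^n\Rightarrow W^*$.

Equation \eqref{eq:U} follows from \eqref{eq:weights} and $\tau_1h=\tau-\tau^0$. For its martingale, replace $S$ above by $c/\rho_1$ times the work that the job receives at node 1. Given a visit to node 1, this variable is exponential with mean $\tau_1$. Its second moment times the arrival rate is therefore $2\tau_1^2\lambda^Th=2c\tau_1$.
\end{proof}

We now define the limiting backlog $Q^*$, together with $N^*=w^{-1}(W^*-Q^*)$. If $\kappa=\bar\kappa$, then $w(\kappa-)=\infty$ by (A3), and we put $w(\kappa)=\infty$. If $s=\infty$ or $\kappa=\bar\kappa$, let
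\begin{equation}\label{eq:collapse}
 Q^*(t)=\big(W^*(t)-w(\kappa)\big)^+ .
\end{equation}
If $s<\infty$ and $\kappa<\bar\kappa$, let $Q^*$ be absolutely continuous with $0\le Q^*\le W^*$ and, for almost every $t$,
\begin{equation}\label{eq:ode}
 \frac{dQ^*}{dt}=
 \begin{cases}
  s\,(1-\kappa/N^*),&Q^*>0,\\
  s\,(1-\kappa/N^*)^+,&Q^*=0 .
 \end{cases}
\end{equation}
By (A3), $N^*$ is well defined and less than $\bar\kappa$ in all cases.

\begin{prop}[Existence and uniqueness]
If $s<\infty$ and $\kappa<\bar\kappa$, then almost surely \eqref{eq:ode} has exactly one such solution.
\end{prop}
\begin{proof}
On an interval where one solution exceeds another, the larger one is positive and has the smaller $N^*$. Their difference is then nonincreasing. This gives uniqueness.

For existence, write $D=W^*-Q^*$. Whenever $Q^*=0$ and $W^*<w(\kappa)$, keep $Q^*$ at zero until $W^*$ reaches $w(\kappa)$. At other times, \eqref{eq:ode} is a reflected differential equation whose coefficient is locally Lipschitz while $D>0$. It remains to show that $D$ cannot tend to zero while $Q^*>0$. During such a period,
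\[
 dD=\Big(-1-s+\frac{s\kappa}{N^*}\Big)dt+\sqrt{2m}\,d\mathcal B
\]
for a standard Brownian motion $\mathcal B$. By \eqref{eq:skappa} and $D=w(N^*)\ge mN^*$, we have $s\kappa/N^*\ge m/D$. On a finite horizon, remove the constant drift by Girsanov's theorem. It\^o's formula then writes $\log D$ as a continuous local martingale plus a nondecreasing process, and such a sum cannot tend to $-\infty$. Finally, $dQ^*/dt\le s$ and $W^*$ is continuous. So $D$ descends from $w(\kappa)$ to $w(\kappa)/2$ only finitely often on a bounded interval, and the construction covers all times.
\end{proof}

\begin{thm}[Diffusion limit]\label{thm:process}
Assume (A1)--(A3) and $X(0)=0$. Then, in the topology of uniform convergence on compact intervals,
\[
 (\hat W^n,\hat Q^n,\hat N^n,\hat H^n)\Rightarrow(W^*,Q^*,N^*,\ell(N^*)).
\]
Moreover, for every $T$, the processes \eqref{eq:local} divided by $n$ tend to zero in probability, uniformly over real times up to $n^2T$.
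\end{thm}
\begin{proof}
It suffices to treat subsequences along which $c$ converges. Fix $T$ and $\bar\nu$, and let $T_n$ be the minimum of $T$ and the first time that $\hat N^n>\bar\nu$. In this proof, $o(1)$ is uniform on $[0,T_n]$. By Proposition~\ref{prop:local},
\begin{equation}\label{eq:balance}
 \hat W^n=\hat Q^n+w(\hat N^n)+o(1),\qquad\hat H^n=\ell(\hat N^n)+o(1).
\end{equation}
By Skorokhod's representation, we may assume that $\hat W^n\to W^*$ and that all error terms vanish almost surely. We claim that $\hat Q^n=Q^*+o(1)$.

If $\kappa=\bar\kappa$, then $\bar\nu<\kappa$ and $(X_1-K_1)^+\le(\bar Y_1-K_1)^+$, which is negligible. The claim follows, so assume $\kappa<\bar\kappa$. In Case II we have $s=\infty$, and Proposition~\ref{prop:local} gives $\hat N^n\le\kappa+o(1)$ and $\hat Q^n\wedge(\kappa-\hat N^n)^+=o(1)$. Together with \eqref{eq:balance}, this gives the claim.

In Case I, \eqref{eq:upstream}, \eqref{eq:U} and Doob's inequality give
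\begin{equation}\label{eq:slow}
 \hat Q^n(t)=s_n\int_0^t\Big(1-\frac{Z_1}{\rho_1N}\Big)(n^2u)\,du+o(1).
\end{equation}
The integrand is at least $1-\kappa_n/\hat N^n$, with equality when $\hat Q^n>0$.

Suppose that $\hat Q^n-Q^*>2\eps$ at some time $t\le T_n$, for infinitely many $n$. The jumps of $\hat Q^n$ vanish, so there is a time $t_0<t$ at which the difference is $\eps+o(1)$ and after which it stays at least $\eps$ up to $t$. On $(t_0,t]$ we have $\hat Q^n>0$, and $w(\hat N^n)\le w(N^*)-\eps/2$ by \eqref{eq:balance}. In particular $\hat N^n\le N^*$, and $N^*$ is bounded away from zero. If $s<\infty$, then \eqref{eq:slow} and \eqref{eq:ode} give
\[
 \hat Q^n(t)-\hat Q^n(t_0)\le s\int_{t_0}^t\Big(1-\frac\kappa{N^*}\Big)du+o(1)\le Q^*(t)-Q^*(t_0)+o(1),
\]
a contradiction. If $s=\infty$, then $N^*\le\kappa$, so the integrand in \eqref{eq:slow} is at most some fixed $-\eps'<0$ on $(t_0,t]$. The increment of $\hat Q^n-Q^*$ is then at most
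\[
 |Q^*(t)-Q^*(t_0)|-s_n\eps'(t-t_0)+o(1).
\]
This is at most $o(1)$ by the uniform continuity of $Q^*$, again a contradiction.

Suppose instead that $Q^*-\hat Q^n>2\eps$ at time $t$, and choose $t_0$ likewise. On $(t_0,t]$ we now have $Q^*>0$ and $w(\hat N^n)\ge w(N^*)+\eps/2$. So $\hat N^n\ge N^*$, and $\hat N^n$ is bounded away from zero. If $s<\infty$, then
\[
 \hat Q^n(t)-\hat Q^n(t_0)\ge s\int_{t_0}^t\Big(1-\frac\kappa{\hat N^n}\Big)du+o(1)\ge Q^*(t)-Q^*(t_0)+o(1).
\]
If $s=\infty$, then $N^*=\kappa$ on $(t_0,t]$, and the integrand in \eqref{eq:slow} is at least some fixed $\eps'>0$. Both lead to a contradiction as before. This proves the claim.

By \eqref{eq:balance} and the Lipschitz continuity of $w^{-1}$, we get $\hat N^n=N^*+o(1)$ and $\hat H^n=\ell(N^*)+o(1)$. On the event $\{\sup_{t\le T}N^*(t)<\bar\nu\}$, it follows that $T_n=T$ for large $n$. The probability of this event tends to one as $\bar\nu\uparrow\bar\kappa$. This proves the convergence and, with Proposition~\ref{prop:local}, the last statement.
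\end{proof}

For a fixed network with a unique bottleneck and pool sizes proportional to $n$, the gated load has a positive limit, so $s=\infty$. Lemma~\ref{lem:erlang}(a) gives $w(\nu)=m\nu$ and $\ell(\nu)=\nu$. Taking a single nonzero $f_i$ in \eqref{eq:local} identifies each coordinate, and we recover the limit stated in \cite[Theorem 2]{VZZM}.

The regime $s<\infty$ already occurs with two nodes. Take $P=0$, $\mu_1=\mu_2=1$, $K_1=1$, $\rho_1=1/n$ and $K_2=n^2$. This describes a rare operation protected by a lock. Here $\kappa=s=1$, $\bar\kappa=\infty$ and $w(\nu)=\nu$.

\section{Steady-state performance approximations}\label{sec:steady}

We write the argument $\infty$ for steady-state variables, and $V$ for the steady-state response time of a job. To interchange limits we couple at an emptying time, as Zhang and Zwart \cite{ZZ} do for one node.

\begin{thm}[Steady state]\label{thm:steady}
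Assume (A1)--(A3). As $t\to\infty$, $(W^*(t),Q^*(t),N^*(t))$ converges in total variation to a limit $(W^*,Q^*,N^*)(\infty)$, and
\[
 (\hat W^n,\hat Q^n,\hat N^n,\hat H^n)(\infty)\Rightarrow(W^*,Q^*,N^*,\ell(N^*))(\infty),
 \qquad\E\hat Q^n(\infty)\to\E Q^*(\infty).
\]
Suppose in addition that either (i) $\liminf_n\min_i\tau_i>0$, or (ii) $\liminf_nc>0$ and $\kappa<\bar\kappa$. Then
\begin{equation}\label{eq:mean}
 (1-\rho)\E V=\E\,\ell(N^*(\infty))+\E Q^*(\infty)/\tau_1+o(1).
\end{equation}
\end{thm}
\begin{proof}
Let $G(x)=\prod_i(1+\theta\tau_i)^{x_i}$ with $\theta=1/(2C_0n)$. By \eqref{eq:weights}, the real-time drift of $G$ is $\theta\rho$ at $x=0$. Elsewhere it is at most
\[
 \theta\Big(\rho-\frac1{1+C_0\theta}\Big)G\le-\frac{\theta}{2n}G .
\]
The stationary probability of $x=0$ is $1/n$, so $\E G(X(\infty))\le3$. Since $G\ge\exp(\theta\tau^Tx/2)$, all moments of $\hat W^n(\infty)$ are bounded. The same drift bound shows that the stationary system has not emptied by time $n^2t$ with probability at most $3e^{-t/(4C_0)}$.

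Feed the same jobs, with the same routes and requirements, to a stationary system and to an initially empty one. Their $M/G/1$ workloads are ordered, so the two coincide once the first has emptied. Hence
\begin{equation}\label{eq:tv}
 d_{\mathrm{TV}}\big(X(n^2t),X(\infty)\big)\le3e^{-t/(4C_0)}\qquad\text{if }X(0)=0 .
\end{equation}
Total variation distance is lower semicontinuous under weak convergence. By Theorem~\ref{thm:process}, the laws of the limit process at time $t$ are therefore Cauchy in total variation as $t\to\infty$. Letting first $n$ and then $t$ tend to infinity in \eqref{eq:tv} gives the weak convergence. The means of $\hat Q^n\le\hat W^n$ converge by uniform integrability.

By Little's law, $\rho(1-\rho)\E V=\E\hat H^n(\infty)+\E\hat Q^n(\infty)/\tau_1$. Under (i) or (ii), $\tau_1$ is bounded away from zero. It remains to show that $\hat H^n(\infty)$ is uniformly integrable. Under (i), $\hat H^n\le C\hat W^n$. Under (ii), Proposition~\ref{prop:order}(b) with $\nu=\bar\nu$ shows that $\pr(\varsigma\le n^3)$ is exponentially small. Lemma~\ref{lem:lln} for $\bar Y$ and \eqref{eq:tv} with $t=n$ then give $\pr(\hat H^n(\infty)>C)\le e^{-\delta n}$ for suitable $C$ and $\delta>0$. As $\hat H^n\le\mu\hat W^n$, the Cauchy--Schwarz inequality bounds the contribution of this event to the mean by $C\mu e^{-\delta n/2}$, which tends to zero.
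\end{proof}

\begin{cor}[Criterion for collapse]\label{cor:criterion}
Assume (A1)--(A3) and $\kappa<\bar\kappa$, and let $0<t\le\infty$. Then $Q^*(t)$ is almost surely a function of $W^*(t)$ if and only if $c/(1-\rho)\to\infty$.
\end{cor}
\begin{proof}
For $s=\infty$ this is \eqref{eq:collapse}. Let $s<\infty$, and first let $t<\infty$. If $W^*(t)>w(\kappa)$, then $Q^*(t)>0$. Otherwise $N^*>\kappa$ near $t$, and $Q^*$ would increase strictly to the value zero. On the other hand, $Q^*(t)\le s\eps$ if $W^*$ vanishes somewhere in $[t-\eps,t]$.

Suppose that $Q^*(t)=\Delta(W^*(t))$. By the first observation, the set $\Gamma=\{y:\Delta(y)>s\eps\}$ has positive Lebesgue measure for some $\eps\in(0,t)$. With positive probability, $W^*$ vanishes in $[t-\eps,t]$ and $W^*(t)\in\Gamma$. This contradicts the second observation. That probability has a positive limit as $t\to\infty$, so the argument extends to $t=\infty$ by convergence in total variation.
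\end{proof}

The variable $W^*(\infty)$ is exponential with mean $m$. So when \eqref{eq:collapse} holds, $\pr(N^*(\infty)>\nu)=e^{-w(\nu)/m}$ for $\nu<\kappa$. Under (i) or (ii), formula \eqref{eq:mean} becomes
\begin{equation}\label{eq:formula}
 \E V\sim\frac{\E S}{1-\rho}\left[\int_0^\kappa e^{-w(\nu)/m}\,d\ell(\nu)+p\,\frac{m}{\tau_1}\right],
 \qquad p=e^{-w(\kappa)/m}=\pr(Q^*(\infty)>0).
\end{equation}
To use it for a given network, put $n=1/(1-\rho)$ and replace $w,\ell,\kappa,m$ by $w_n,\ell_n,\kappa_n,m_n$. Only Erlang's delay formula and one integral are needed. If $w(\nu)=m\nu$ and $\ell(\nu)=\nu$, the bracket equals $1-p+pm/\tau_1$ with $p=e^{-\kappa}$, which is the approximation of \cite{VZZM}.

\noindent{\bf Example (continued):} Consider the tandem network \eqref{eq:tandem} with $g>1$. By Corollary~\ref{cor:criterion}, the state collapses if and only if the number $J'$ of stages behind the bottleneck tends to infinity. Moving the slow stage to the end of the line thus destroys the separation of timescales, although no load or pool size changes.

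If $J'/J\to\phi>0$, then condition (ii) holds, and \eqref{eq:formula} gives
\[
 (1-\rho)\E V\to1-p+\frac{p}{2\phi},\qquad p=e^{-\alpha/(g-1)} .
\]
The large-pool approximation gives the same expression with $p=e^{-\alpha/g}$. For $\alpha=1$, $g=1.5$ and $\phi=0.1$, the true limit is $1.54$ and the approximation is $3.05$. Their ratio is unbounded as $g\downarrow1$ and then $\phi\downarrow0$.

If $g=1$, every stage is a bottleneck. Theorem~\ref{thm:process} still applies, with $Q^*=0$ and $\ell(N^*)=2W^*$. So the aggregate state of a large network can collapse without a unique bottleneck.

\section{Concluding remarks}\label{sec:conclusion}

Under (A1)--(A3), the nodes other than the bottleneck are in aggregate always in equilibrium with the current number of busy threads. The bottleneck keeps up with the workload only if it gates much more load than the CPU has to spare. This is automatic in a fixed network, and it can fail for a lock on a rare operation or for a slow stage at the end of a long pipeline. The ratio $c/(1-\rho)$ should therefore be checked before a one-dimensional approximation is used to dimension thread-pools.

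We have not found the stationary law of \eqref{eq:ode} in closed form. Assumption (A3) excludes networks in which several nodes build large backlogs, and our coupling relies on exponential service times. These cases are not covered here.

\end{document}
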